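# Reducing maximum subgraph problems to risk-averse subgraph problems with one scenario per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the complexity of finding a minimum-risk subgraph with a given property in a graph with stochastic vertex weights. Rysz, Mahdavi Pajouh, Krokhmal, and Pasiliao showed that this problem, with a proper, lower semi-continuous, expectation-bounded risk measure as part of the input, is NP-hard whenever finding a largest subgraph with that property is NP-hard. We give a simpler proof, which rests on the fact that the largest of $s$ numbers with unit sum is at least $1/s$. It uses one scenario per vertex and a coherent risk measure. Separately, we extend the theorem to every fixed law-invariant, convex, monotone, expectation-bounded risk measure on the unit interval whose values on indicators can be approximated efficiently.

**Keywords:** stochastic vertex weights; coherent risk measures; NP-hardness; $k$-club

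## 1 Introduction

Many questions about networks call for a group of vertices with a prescribed structure, such as a clique or a cluster of small diameter. When each vertex carries a random loss, such groups can be compared by the risk of the best allocation of a unit resource among their members. This model was studied for hereditary properties in [7] and for $k$-clubs in [6].

The main theorem of [6] states that the risk-averse problem is NP-hard whenever the corresponding maximum-cardinality problem is. Its proof, the only earlier one known to us, leaves the graph unchanged and makes the risk of a vertex set a decreasing function of its size. To do so, it assigns independent Bernoulli weights to the $n$ vertices and measures risk by mean plus variance. Additivity of variance then leads to a quadratic program over the simplex, whose optimal value is the required function. The distribution has $2^n$ scenarios, so it must be encoded implicitly, and the risk measure is not coherent.

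In this note, we keep the outline of that reduction and change the instance. The scenario table is the identity matrix, and risk is the worst-case loss. The loss of an allocation is then the allocation vector itself, so the product space, the variance computation, and the quadratic program are no longer needed. The conclusion also holds for a coherent measure and an explicit list of scenarios, the form of input used in the computations of [6].

The ingredients are familiar in other settings. Our allocation problem is a textbook diagonal matrix game of hide-and-seek type (cf. [9]). Sinha [8] uses one equally likely scenario per action in a hardness proof for Stackelberg games with entropic risk. Our extension to fixed measures adds dummy scenarios, as Kasperski and Zieliński [3] do to obtain hardness for conditional value-at-risk in scheduling. It also uses the standard symmetrization argument for law-invariant convex functionals (cf. [2]).

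Section 2 states the problem, and Section 3.1 contains the entire proof of the theorem of [6]. The remaining material is not needed for that proof. Section 3.2 considers risk measures fixed in advance, and Section 4 applies this to the measures used in [6].

## 2 Risk-averse $\mathcal Q$ problem

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, $n\ge1$, and let $\mathcal Q$ be a graph property. We call $S\subseteq V$ a *$\mathcal Q$-set* if the induced subgraph $G[S]$ satisfies $\mathcal Q$. For example, $S$ is a *$k$-club* if $G[S]$ has diameter at most $k$.

Each vertex $i$ has a nonnegative, rational-valued random weight $X_i$ on a probability space $(\Omega,\mathcal F,\mathsf P)$. The joint distribution of $\mathbf X_G=(X_1,\dots,X_n)$ is given, has rational probabilities, and may have arbitrary dependence.

A *risk measure* $\rho$ is a functional on a linear space of random variables on $\Omega$. It is *proper* if it never equals $-\infty$ and is not identically $+\infty$. It is *expectation-bounded* if $\rho(X)\ge\mathsf EX$, with equality exactly when $X$ is almost surely constant. For a proper and lower semi-continuous (l.s.c.) measure $\rho$, the risk of a set $S$ is defined in [6, 7] as

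$$\mathscr R(S;\mathbf X_G)=\min\Big\{\rho\Big(\sum_{i\in S}u_iX_i\Big):\ \sum_{i\in S}u_i=1;\ u_i\ge0,\ i\in S\Big\},\tag{1}$$

with $\mathscr R(\emptyset;\mathbf X_G)=+\infty$. Following [6], we consider two decision problems:

- The *maximum $\mathcal Q$ problem* $\langle G,q\rangle$, with $q$ an integer: is there a $\mathcal Q$-set $S$ with $|S|>q$?
- The *risk-averse $\mathcal Q$ problem* $\langle G,\mathbf X_G,\rho,c\rangle$, with $c$ rational: is there a $\mathcal Q$-set $S$ with $\mathscr R(S;\mathbf X_G)<c$?

As in the proof in [6], we take $q\ge1$. (The case $q=0$ is handled by zero weights and $c=1$. An instance with $q<0$ is either trivial or equivalent to the one with $q=0$.)

## 3 Computational complexity

### 3.1 A reduction with one scenario per vertex

The first sentence below is Theorem 1 of [6]. The second records what the new proof adds.

**Theorem 1** *If the maximum $\mathcal Q$ problem is NP-hard, then so is the risk-averse $\mathcal Q$ problem with proper, l.s.c., expectation-bounded risk measures. This remains true when $\rho$ is the worst-case loss and the weights take values in $\{0,1\}$ on $n$ explicitly listed, equally likely scenarios.*

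**Proof:** Given $\langle G,q\rangle$, let $\Omega=V$ with the uniform distribution, let $X_i$ be the indicator of $\{i\}$, and let $\rho(X)=\max_{\omega\in\Omega}X(\omega)$. This measure is finite and continuous, hence proper and l.s.c. It is expectation-bounded because a maximum exceeds the average unless all values are equal.

The loss $\sum_{i\in S}u_iX_i$ equals $u_i$ in scenario $i\in S$ and zero in all other scenarios. The largest of $|S|$ numbers with unit sum is at least $1/|S|$, with equality when they coincide. Hence, for nonempty $S$,

$$\mathscr R(S;\mathbf X_G)=\min_{\mathbf u}\,\max_{i\in S}u_i=\frac1{|S|}.$$

Thus $\mathscr R(S;\mathbf X_G)<1/q$ if and only if $|S|>q$, and $\langle G,q\rangle\mapsto\langle G,\mathbf X_G,\rho,1/q\rangle$ is a polynomial-time reduction. $\square$

The worst-case loss is rational on rational data, as required in [6]. It is also *coherent*, that is, monotone, subadditive, positively homogeneous, and such that $\rho(X+a)=\rho(X)+a$ for constants $a$.

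The same weights serve for the mean-plus-variance measure of [6], for which they give $\mathscr R(S;\mathbf X_G)=\frac1n-\frac1{n^2}+\frac1{n|S|}$. One feature of the earlier construction that we do not retain is independence of the weights, which is not part of the theorem.

For every fixed integer $k\ge1$, deciding whether a graph has a $k$-club larger than a given size is NP-hard [1]. This yields the following.

**Corollary 1** *For every fixed integer $k\ge1$, the risk-averse $k$-club problem is NP-hard, even for the worst-case loss and 0–1 weights on $n$ equally likely scenarios.*

### 3.2 Risk measures fixed in advance

In [6] and in Theorem 1, the risk measure belongs to the instance, and the reduction selects it. One may ask whether the problem is hard for *each* proper, l.s.c., expectation-bounded measure, fixed together with its probability space. The maximum clique problem is NP-hard [4], so the next observation rules this out unless P = NP.

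**Proposition 1** *Fix a space of $N$ equally likely scenarios, and let $\rho$ be the worst-case loss on it. Then the risk-averse clique problem is solvable in polynomial time.*

**Proof:** The weights are vectors in $\mathbb R^N$. By Carathéodory's theorem, any convex combination of the $X_i$, $i\in S$, is a convex combination of at most $N+1$ of them. Subsets of cliques are cliques, so it suffices to solve the linear program (1) for the $O(n^{N+1})$ cliques with at most $N+1$ vertices. $\square$

On a richer space, hardness does hold for each member of a broad class. Let $\Omega=[0,1)$ with Lebesgue measure, and let the weights be given as step functions with rational values and breakpoints. A measure is *law-invariant* if $\rho(X)$ depends only on the distribution of $X$, and *monotone* if $X\le Y$ implies $\rho(X)\le\rho(Y)$. We write $\mathbf 1_A$ for the indicator of $A$.

**Theorem 2** *Fix a law-invariant, convex, monotone, expectation-bounded risk measure $\rho$ on the bounded random variables on $[0,1)$. Suppose that, for rational $t\in[0,1]$ and integer $M\ge1$, the value $h(t)=\rho(\mathbf 1_{[0,t)})$ can be computed to within $1/M$ in time polynomial in $M$ and the encoding length of $t$. If the maximum $\mathcal Q$ problem is NP-hard, then so is the risk-averse $\mathcal Q$ problem with this $\rho$, even with at most $n+2$ scenarios.*

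**Proof:** The measure $\rho$ is finite and convex, hence continuous on finite-dimensional subspaces, so the minimum in (1) exists. The function $h$ is nondecreasing, with $h(0)=0$, $h(1)=1$, and $h(\frac12)>\frac12$. Fix a rational constant $d$ with $0<d\le h(\frac12)-\frac12$.

Consider $\langle G,q\rangle$ with $q<n$, since otherwise the answer is negative. Put $m=2\lceil 4n/d\rceil$ and $\varepsilon=d/m^2$. For each *candidate* $\tau\in\{\frac1m,\frac2m,\dots,\frac{m-n}m\}$, define

$$\delta=\min\Big\{\frac1m,\frac\tau q\Big\},\qquad \Delta(\tau)=h(\tau)-\frac{h(\tau-q\delta)+q\,h(\tau+\delta)}{q+1}.$$

*The weights.* Let $B=[0,\tau-q\delta)$, and let $A_1,\dots,A_n$ be the consecutive intervals of length $\delta$ that follow $B$. They fit in $[0,1)$ because $\tau+n\delta\le1$. Set $X_i=\mathbf 1_B+q\mathbf 1_{A_i}$ and $A_S=\bigcup_{i\in S}A_i$.

By law invariance, the convex objective in (1) is symmetric in the $u_i$. Averaging over permutations therefore shows that the uniform allocation is optimal. Its loss is

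$$\mathbf 1_{B\cup A_S}\ \text{ if } |S|=q,\qquad \frac{\mathbf 1_B+q\mathbf 1_{B\cup A_S}}{q+1}\ \text{ if } |S|=q+1.$$

The first loss has risk $h(\tau)$. By convexity, the second has risk at most $h(\tau)-\Delta(\tau)$. Enlarging $S$ cannot increase (1), since an allocation can be extended by zeros. Hence

$$\mathscr R(S;\mathbf X_G)\ge h(\tau)\ \text{ if }|S|\le q,\qquad \mathscr R(S;\mathbf X_G)\le h(\tau)-\Delta(\tau)\ \text{ if }|S|>q.\tag{2}$$

*Some candidate has $\Delta(\tau)\ge\varepsilon$.* Let $\varphi(t)=t+2d\,t(1-t)$, and let $\tau$ maximize $h-\varphi$ on the grid $\{0,\frac1m,\dots,1\}$. The grid contains $\frac12$, so $h(\tau)-\varphi(\tau)\ge d/2$. It follows that $h(\tau)\ge d/2$ and $1-\tau\ge d/2\ge n/m$, so $\tau$ is a candidate.

If $\tau\ge q/m$, then $\delta=1/m$, and both $\tau-q\delta$ and $\tau+\delta$ lie on the grid. By the choice of $\tau$,

$$\Delta(\tau)\ge\varphi(\tau)-\frac{\varphi(\tau-q\delta)+q\,\varphi(\tau+\delta)}{q+1}=2dq\delta^2\ge\varepsilon.$$

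If $\tau<q/m$, then $\tau-q\delta=0$. Monotonicity of $h$, the choice of $\tau$, and the bound $\varphi'\le2$ on $[0,1]$ give $h(\tau+\delta)\le h(\tau+\frac1m)\le h(\tau)+\frac2m$. Therefore

$$\Delta(\tau)\ge\frac{h(\tau)-2q/m}{q+1}\ge\frac d{4n}\ge\varepsilon.$$

*The threshold.* For all candidates, compute the required values of $h$ to within $\varepsilon/10$. This takes polynomial time and estimates each $\Delta(\tau)$ to within $\varepsilon/5$. The candidate with the largest estimate thus has $\Delta(\tau)\ge3\varepsilon/5$. Use its weights, and let $c$ be the estimate of $h(\tau)$ minus $\varepsilon/10$. Then $h(\tau)-\varepsilon/5\le c\le h(\tau)$, and (2) shows that $\mathscr R(S;\mathbf X_G)<c$ if and only if $|S|>q$. $\square$

## 4 Case study: Higher moment coherent risk measures

The experiments in [6] use the higher moment coherent risk measures of [5]. For $\alpha\in(0,1)$ and $p\ge1$, these are given by

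$$\mathrm{HMCR}_{\alpha,p}(X)=\min_{\eta\in\mathbb R}f_X(\eta),\qquad f_X(\eta)=\eta+K\,\|(X-\eta)^+\|_p,\qquad K=\frac1{1-\alpha}.$$

The case $p=1$ is conditional value-at-risk.

**Corollary 2** *Fix rational $\alpha\in(0,1)$ and $p\ge1$. If the maximum $\mathcal Q$ problem is NP-hard, then so is the risk-averse $\mathcal Q$ problem with $\rho=\mathrm{HMCR}_{\alpha,p}$ and at most $n+2$ scenarios, whose probabilities are part of the input.*

**Proof:** We check the hypotheses of Theorem 2. The measure is law-invariant by definition. It is coherent [5], hence convex and monotone. For every $\eta$,

$$f_X(\eta)\ge\eta+K\,\mathsf E(X-\eta)^+\ge\mathsf E\max\{X,\eta\}\ge\mathsf EX.$$

Since $K>1$, equality holds throughout exactly when $X=\eta$ almost surely. Thus the measure is expectation-bounded.

If $X$ is an indicator, then $f_X(\eta)=\eta$ for $\eta\ge1$ and $f_X(\eta)\ge(K-1)|\eta|$ for $\eta<0$. The minimum is therefore attained in $[-1/(K-1),1]$. As $f_X$ is $(1+K)$-Lipschitz, approximating it at $O(M)$ equally spaced points gives $h(t)$ to within $1/M$ in polynomial time. $\square$

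## 5 Conclusions

With one scenario per vertex and the worst-case loss, the risk of a nonempty vertex set is the reciprocal of its size. This identity proves the hardness theorem of [6] with explicit 0–1 data and a coherent risk measure. For measures fixed in advance, hardness can fail on a fixed finite space unless P = NP. On the unit interval it persists under the hypotheses of Theorem 2, which cover the higher moment coherent risk measures with rational parameters.
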